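# Optimality of Kernel Density Function Estimators in $L_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel estimator of a density $f$ is an average
$$f_K(x)=\frac1n\sum_{i=1}^nK(x,X_i),$$
where $K$ is any nonnegative function with $\int K(x,t)\,dx\le1$. We determine which polynomial $L_1$ rates such estimators can attain, for every convex class $\mathcal F$ of densities on a general sample space.

A rate $n^{-\gamma}$, $0<\gamma\le1/2$, is attained on $\mathcal F$ by some kernel estimator if and only if it is attained by some estimator, linear or not, on a class $\mathcal F^\vee$ generated from $\mathcal F$ by pointwise maxima. The kernel can always be chosen so that $f_K$ is a density. Kernel estimators therefore attain every achievable polynomial rate on classes that are stable under mixtures and maxima. These include monotone, convex and Hölder classes on arbitrary supports, with or without poles.

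We also construct an explicit kernel whose risk is $O(n^{-2/(d+4)})$ for $C^2$ densities on any bounded measurable subset of $\mathbb R^d$. On $(0,1)$, we show that no sequence of kernels has risk $o(n^{-2/5})$ at two different analytic densities.

**Key words and phrases.** Asymmetric kernel, boundary bias, linear estimator, minimax rate, unbounded density, $L_1$ error.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with unknown density $f$ on a $\sigma$-finite measure space $(S,dx)$. We assume only that $L_1(S)$ is separable, and write $\|\cdot\|$ for its norm. A *kernel* is a measurable function $K:S\times S\to[0,\infty)$ such that
$$\int K(x,t)\,dx\le1\quad\text{for all }t. \tag{1}$$
It is *proper* if equality holds. The estimator $f_K=n^{-1}\sum_iK(\cdot,X_i)$ is then a density.

Rosenblatt's estimator, histograms, the Bernstein estimator and the diffusion estimator of Botev, Grotowski and Kroese (2010) have proper kernels when their smoothing parameters are deterministic. So does the mixture of betas that Bouezmarni and Rolin (2001) obtain by exchanging $x$ and $X_i$ in the Beta kernel of Chen (1999).

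The Beta kernel itself, with bandwidth $b=1/k$, has mass $(1+b)\int_0^k\binom ks t^s(1-t)^{k-s}ds$. This integral is at most one, as a limit of the neo-classical inequality of Hara and Hino (2010). Hence the Beta kernel satisfies (1) after division by $1+b$.

Bouezmarni and Rolin obtained the $L_1$ rate $n^{-2/5}$ for the Beta kernel on $C^2([0,1])$ and proposed its use for unbounded densities. In their simulations it outperformed two proper competitors. Their work raises three questions:

- Does a good kernel exist whatever the support and the poles?
- Is there a price for integrating to one?
- What limits the accuracy of kernel estimators?

The known answers concern one kernel or one class at a time. Bertin and Klutchnikoff (2011), Bertin, Genest, Klutchnikoff and Ouimet (2023) and Ouimet (2026) study the Beta, Dirichlet and gamma kernels on Hölder classes. Birgé (1987) and Biau and Devroye (2003) design estimators for monotone densities. Bertin, Klutchnikoff and Ouimet (2023) treat pointwise estimation on complicated domains by local polynomials, which need not be nonnegative. The lower bound $n^{-2/5}$ of Devroye and Penrod (1984) concerns convolution kernels.

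General results on linear estimators are available in Gaussian models. For quadratic loss and orthosymmetric parameter sets, Donoho, Liu and MacGibbon (1990) show that the linear minimax risk is within a constant of the minimax risk on the quadratically convex hull. Juditsky and Nemirovski (2018) prove optimality up to logarithms on spectratopes, for losses that include $\ell_1$. Our main theorem is modelled on the first of these results. For densities and $L_1$ loss, the relevant hull turns out to be generated by pointwise maxima.

Section 2 states and proves this theorem. Section 3 constructs a proper kernel without boundary bias for an arbitrary support and weight. Section 4 finds the best rate for finitely many densities. Section 5 treats unbounded densities, where a proper kernel beats the Beta kernel by a power of $n$.

## 2 $L_1$-rates of Convergence of Kernel Estimators

For a nonempty class $\mathcal F$ of densities, put
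$$R_n(K,f)=\mathbb E\|f_K-f\|,\qquad \Lambda_n(\mathcal F)=\inf_K\sup_{f\in\mathcal F}R_n(K,f),\qquad M_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|.$$
The first infimum is over kernels. The second is over all estimators, possibly randomized.

An *envelope* of $\mathcal F$ is a function
$$g=\max_{1\le a\le N}\ \sum_{i=1}^k\pi_iu_{ai}f_i,\qquad f_i\in\mathcal F,\quad 1\le u_{ai}\le2, \tag{2}$$
where $k,N$ are arbitrary and $\pi$ is a probability vector. With $f_\pi=\sum_i\pi_if_i$ we have $f_\pi\le g\le2f_\pi$.

Let $\mathcal F^\vee$ be the $L_1$ closure of the set of normalized envelopes $g/\int g$. By Fatou's lemma, the risk of any estimator is lower semicontinuous in $f$. Taking the closure therefore changes no supremum of risks.

A positive sequence $r_n$ is a *regular rate* if $n^{-1/2}+\sum_{j\ge1}r_{2^jn}=O(r_n)$. Examples are $n^{-1/2}$, and $n^{-\gamma}(\log n)^\kappa$ with $0<\gamma<1/2$ and $\kappa\in\mathbb R$.

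**Theorem 2.1** *(Rates attainable by kernel estimators). Let $\mathcal F$ be a nonempty class of densities and let $n\ge1$.*

*(i) There is a proper kernel $K$ such that*
$$\sup_{f\in\mathcal F}R_n(K,f)\le216\sum_{j\ge1}M_{2^jn}(\mathcal F^\vee)+24\,n^{-1/2}.$$

*(ii) If $\mathcal F$ is convex, then every kernel $K$ satisfies*
$$M_n(\mathcal F^\vee)\le\sup_{h\in\mathcal F^\vee}R_n(K,h)\le8\sup_{f\in\mathcal F}R_n(K,f)+2n^{-1/2}.$$

*In particular, for every convex $\mathcal F$ and every regular rate $r_n$,*
$$\Lambda_n(\mathcal F)=O(r_n)\iff M_n(\mathcal F^\vee)=O(r_n).$$

Call a convex class $\mathcal F$ a *lattice class* if there are a density $f_0$ and $\theta\in(0,1]$ such that
$$(1-\theta)f_0+\theta\,\frac{g}{\int g}\in\mathcal F\quad\text{for every envelope }g\text{ of }\mathcal F. \tag{3}$$
Section 5 shows that many familiar classes have this property.

**Corollary 2.1** *(Optimality on lattice classes). For a lattice class and every $n$, some proper kernel satisfies*
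$$\sup_{f\in\mathcal F}R_n(K,f)\le\frac{216}{\theta}\sum_{j\ge1}M_{2^jn}(\mathcal F)+24\,n^{-1/2}.$$
*Thus every regular rate attained on $\mathcal F$ by any estimator is attained by proper kernel estimators.*

**Remark 1** The constants do not depend on $S$, and no smoothness, boundedness or entropy condition is imposed. The kernel depends on $\mathcal F$ and $n$, and in this generality we prove only its existence. Remark 2 shows that the series cannot be replaced by its first term.

Part (i) rests on three lemmas. By duality, the search for a kernel reduces to a family of partition problems. The optimality conditions of each such problem then produce a hypercube inside $\mathcal F^\vee$. We begin with a version of the lemma of Assouad (1983).

**Lemma 2.1** *Let $P$ have density $p$. Let $\beta_1,\dots,\beta_N\ge0$ be such that the sets $E_a=\{\beta_a>0\}$ are disjoint and $\int\beta_a^2\,dP\le1/(36n)$. Suppose that, for every $\omega\in\{0,1\}^N$, the function*
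$$G_\omega=G_0+\sum_a\omega_a\beta_a$$
*takes values in $[1,2]$, and that a class $\mathcal G$ contains $g_\omega=G_\omega p/Z_\omega$, where $Z_\omega=\int G_\omega\,dP$. Then*
$$\sum_a\int\beta_a\,dP\le4.5\,M_n(\mathcal G)+0.2\,n^{-1/2}.$$

**Proof.** Put $\delta_a=\int\beta_a\,dP$. Let $\omega'$ be obtained from $\omega$ by changing $\omega_a$ from 0 to 1. Then $g_{\omega'}/g_\omega=Y/\mathbb E_\omega Y$, where $Y=1+\beta_a/G_\omega\ge1$. The $\chi^2$ divergence is therefore at most $\mathbb E_\omega(\beta_a/G_\omega)^2\le1/(36n)$. The total variation distance between the two sample laws is at most $\frac12(e^{1/36}-1)^{1/2}<0.1$.

It follows that every estimator $\hat G$ satisfies
$$\mathbb E_\omega\int_{E_a}|\hat G-G_\omega p|+\mathbb E_{\omega'}\int_{E_a}|\hat G-G_{\omega'}p|\ge0.9\,\delta_a.$$
So the average of $\mathbb E_\omega\|\hat G-G_\omega p\|$ over $\omega$ is at least $0.45\sum_a\delta_a$.

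Given $\hat f$, take $\hat G=\bar Z\hat f$, where $\bar Z\le2$ is the average of the $Z_\omega$. Then
$$\|\hat G-G_\omega p\|\le2\|\hat f-g_\omega\|+|Z_\omega-\bar Z|.$$
Since $\delta_a^2\le P(E_a)/(36n)$, the average of the last term is at most $\frac12(\sum_a\delta_a^2)^{1/2}\le1/(12\sqrt n)$. Hence $0.45\sum_a\delta_a\le2M_n(\mathcal G)+1/(12\sqrt n)$. ∎

For the rest of this section let
$$D_n=54\sum_{j\ge1}M_{2^jn}(\mathcal F^\vee)+6n^{-1/2}.$$
In proving (i) we may assume that $D_n<\infty$.

**Lemma 2.2** *Let $f_1,\dots,f_k\in\mathcal F$, let $\pi$ be a probability vector, and let $P$ have density $f_\pi$. For $u_{ai}\in[0,1]$, $1\le a\le N$, put $\ell_a=\sum_i\pi_iu_{ai}f_i/f_\pi$. There is a measurable partition $A_1,\dots,A_N$ of $S$, with empty cells allowed, such that*
$$\int\max_a\ell_a\,dP-\sum_a\int_{A_a}\ell_a\,dP+2\sum_a\sqrt{P(A_a)/n}\le D_n. \tag{4}$$

**Proof.** We work on $\{f_\pi>0\}$, where $0\le\ell_a\le1$. For $\tau\in[0,\infty]^N$ and $m\ge1$, define
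$$\Psi_m(\tau)=\int\Big\{\max_a\ell_a-\max_a(\ell_a-\tau_a)\Big\}dP+\frac1m\sum_a\frac1{\tau_a}.$$
This function is lower semicontinuous, so it attains its minimum $Q_m$. The choice $\tau_a=m^{-1/2}$ gives $Q_m\le(N+1)m^{-1/2}\to0$.

For each $m$ fix a minimizer, and let $q_m$ be the value of the second term there. Evaluating $\Psi_m$ at the minimizer of $\Psi_{2m}$ gives $Q_m\le Q_{2m}+q_{2m}$. Hence
$$Q_n\le\sum_{j\ge1}q_{2^jn}. \tag{5}$$

At the minimizer of $\Psi_n$, assign each point to an index that maximizes $\ell_a-\tau_a$. For the resulting partition,
$$Q_n=\int\max_a\ell_a\,dP-\sum_a\int_{A_a}\ell_a\,dP+\sum_{a:\tau_a<\infty}\Big\{\tau_aP(A_a)+\frac1{n\tau_a}\Big\}.$$
This is at least the left side of (4). By (5), it remains to prove
$$q_m\le54\,M_m(\mathcal F^\vee)+2.4\,m^{-1/2}. \tag{6}$$

*Optimality conditions.* Let $\tau$ be the minimizer of $\Psi_m$. All its coordinates are positive, and $I=\{a:\tau_a<\infty\}$ is nonempty. If $I=\{a\}$, then $\tau_a=m^{-1/2}=q_m$, and (6) holds.

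Suppose that $|I|\ge2$. For $a\in I$ let
$$\Delta_a=\Big(\ell_a-\tau_a-\max_{c\in I\setminus\{a\}}(\ell_c-\tau_c)\Big)_+.$$
The sets $\{\Delta_a>0\}$ are disjoint.

Doubling $\tau_a$ raises the first term of $\Psi_m$ by $\int\min(\Delta_a,\tau_a)\,dP$ and lowers the second by $1/(2m\tau_a)$. Decreasing $\tau_a$ by $\varepsilon$ lowers the first term by at least $\varepsilon P(\Delta_a>0)$ and raises the second by $\varepsilon/\{m\tau_a(\tau_a-\varepsilon)\}$. Minimality therefore gives
$$\int\min(\Delta_a,\tau_a)\,dP\ge\frac1{2m\tau_a},\qquad P(\Delta_a>0)\le\frac1{m\tau_a^2}. \tag{7}$$
So the functions $\beta_a=\frac16\min(\Delta_a,\tau_a)$ satisfy
$$\int\beta_a^2\,dP\le\frac1{36m},\qquad q_m\le12\sum_{a\in I}\int\beta_a\,dP. \tag{8}$$

*A hypercube of envelopes.* By (7), each $\Delta_a$ is positive somewhere. Hence $\tau_a-\tau_c<1$ for all $a,c\in I$. Put $h_a=\ell_a-(\tau_a-\min_{c\in I}\tau_c)$.

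The functions $\pi_if_i/f_\pi$ sum to one, so $h_a$ is a combination of them with coefficients in $[-1,1]$. In particular $\Delta_a\le2$. Thus $6\beta_a=\min(\Delta_a,s_a)$, where $s_a=\min(\tau_a,2)$.

For $\omega\in\{0,1\}^I$ define, with all indices in $I$,
$$H_\omega=\max\Big\{\max_{a\ne c}(h_a+h_c),\ \max_a\big(2h_a-(1-\omega_a)s_a\big)\Big\}.$$
Let $h_{(1)}\ge h_{(2)}$ be the two largest of the $h_a$ at a point. Since $(2h_a-h_{(1)}-h_{(2)})_+=\Delta_a$, we have
$$H_\omega=h_{(1)}+h_{(2)}+\sum_a\big(\Delta_a-(1-\omega_a)s_a\big)_+=H_0+6\sum_a\omega_a\beta_a.$$

Every term in the maximum defining $H_\omega$ is a combination of the $\pi_if_i/f_\pi$ with coefficients in $[-4,2]$. Therefore $G_\omega=(10+H_\omega)/6$ takes values in $[1,2]$, and $G_\omega f_\pi$ is an envelope (2). Lemma 2.1, with sample size $m$, and (8) now give (6). ∎

Write $Kf(x)=\int K(x,t)f(t)\,dt$ and $K^{(2)}f(x)=\int K(x,t)^2f(t)\,dt$. By the Cauchy–Schwarz inequality,
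$$R_n(K,f)\le U_n(K,f):=\int\Big\{|Kf-f|+\big(K^{(2)}f/n\big)^{1/2}\Big\}dx. \tag{9}$$
The functional $U_n$ is convex in $K$. The next proof uses the duality behind the randomization criterion of Le Cam (1964), with a variance term added.

**Lemma 2.3** *For $f_1,\dots,f_k\in\mathcal F$ and $\varepsilon>0$, there is a proper kernel with $\max_iU_n(K,f_i)\le2D_n+\varepsilon$.*

**Proof.** Let $\mathcal K$ consist of the kernels $\sum_ap_a(x)1_{A_a}(t)$, where $(A_a)$ is a finite partition and the $p_a$ are densities. Passing to common refinements shows that $\mathcal K$ is convex.

Let $\mathcal Y$ consist of the pairs $(\pi,v)$, where $\pi$ is a probability vector and $v_i\in L_\infty(S)$ satisfies $0\le v_i\le\pi_i$. This set is convex and weak-star compact. Put
$$\Phi(K;\pi,v)=2\sum_i\int v_i(f_i-Kf_i)+\int\big(K^{(2)}f_\pi/n\big)^{1/2}.$$
It is convex in $K$, and concave and continuous in $(\pi,v)$. When $\pi_i=1$ and $v_i=1_{\{f_i>Kf_i\}}$, it equals $U_n(K,f_i)$. The minimax theorem of Fan (1953) gives
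$$\inf_{\mathcal K}\max_iU_n(K,f_i)\le\inf_{\mathcal K}\max_{\mathcal Y}\Phi=\max_{\mathcal Y}\inf_{\mathcal K}\Phi.$$

Fix $(\pi,v)$ and $\eta>0$. Put $u_i=v_i/\pi_i$, with $u_i=0$ if $\pi_i=0$. Up to a null set, divide $S$ into sets $B_1,\dots,B_N$ of positive measure on which every $u_i$ oscillates by at most $\eta$. Choose densities $p_a$ that vanish outside $B_a$, and let $u_{ai}=\int u_ip_a$.

Take the partition $(A_a)$ of Lemma 2.2 and set $K(x,t)=\sum_ap_a(x)1_{A_a}(t)$. Then
$$\sum_i\int v_if_i\le\int\max_a\ell_a\,dP+\eta,\qquad \sum_i\int v_i\,Kf_i=\sum_a\int_{A_a}\ell_a\,dP.$$
Also $(K^{(2)}f_\pi)^{1/2}\le\sum_ap_a\sqrt{P(A_a)}$. By (4), $\Phi(K;\pi,v)\le2D_n+2\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

### 2.1 Bias and Variation at an Envelope

Part (ii) needs two further lemmas. The first quantifies a fact from Korovkin theory: the functions on which positive contractions of $L_1$ converge to the identity form a lattice (see Berens and Lorentz, 1974).

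**Lemma 2.4** *If $H$ is a positive linear contraction of $L_1$ and $g$ is the envelope (2), then*
$$\|Hg-g\|\le4\max_i\|Hf_i-f_i\|.$$

**Proof.** Positivity gives $Hg\ge\sum_i\pi_iu_{ai}Hf_i$ for every $a$. At each point, use an index attaining the maximum in (2). This yields
$$(g-Hg)_+\le2\sum_i\pi_i|f_i-Hf_i|.$$
Since $\int Hg\le\int g$, we also have $\|Hg-g\|\le2\int(g-Hg)_+$. ∎

For a kernel $K$, let $V_n(f)=\mathbb E\|f_K-Kf\|$. Jensen's inequality and the triangle inequality give
$$\|Kf-f\|\le R_n(K,f)\le\|Kf-f\|+V_n(f),\qquad V_n(f)\le2R_n(K,f). \tag{10}$$

**Lemma 2.5** *For any densities $f_1,\dots,f_k$ and any probability vector $\pi$,*
$$\pi_1V_n(f_1)-\sqrt{(k-1)/n}\le V_n(f_\pi)\le\sum_jV_n(f_j)+\sqrt{(k-1)/n}.$$

**Proof.** By Jensen's inequality, $V_m(f)$ is nonincreasing in $m$ and $mV_m(f)$ is nondecreasing.

Generate each observation by first drawing a label from $\pi$. Let $n_j$ be the number with label $j$, and let $T_j$ be the sum of $K(\cdot,X_i)-Kf_j$ over those observations. Then
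$$n(f_K-Kf_\pi)=\sum_jT_j+\sum_j(n_j-n\pi_j)Kf_j.$$
The last sum has mean norm at most $\sum_j\{n\pi_j(1-\pi_j)\}^{1/2}\le\sqrt{n(k-1)}$.

Given the labels, the $T_j$ are independent and centred. Hence
$$\mathbb E\|T_1\|\le\mathbb E\Big\|\sum_jT_j\Big\|\le\sum_j\mathbb E\|T_j\|.$$
Finally, $\mathbb E\|T_j\|=\mathbb E\{n_jV_{n_j}(f_j)\}$ lies between $n\pi_jV_n(f_j)$ and $nV_n(f_j)$. ∎

### 2.2 Proof of Theorem 2.1

*(i)* Let $f_1,f_2,\dots$ be dense in $\mathcal F$. Let $K_k$ be the kernel of Lemma 2.3 for $f_1,\dots,f_k$ and $\varepsilon=1/k$.

Any sequence of nonnegative measurable functions on a $\sigma$-finite space has convex combinations of its tails that converge almost everywhere in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1). Since $U_n$ is convex in $K$, we may therefore assume that $K_k\to K$ almost everywhere on $S\times S$. By Fatou's lemma, $K$ is a kernel after modification on a null set.

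Fix $f=f_i$. Let $e_k(x)$ and $e(x)$ be the integrands in (9) for $K_k$ and $K$. Take an $x$ for which $K_k(x,\cdot)\to K(x,\cdot)$ almost everywhere and $\liminf e_k(x)<\infty$. Along a subsequence attaining this lower limit, $K_k(x,\cdot)$ is bounded in $L_2(f\,dt)$, and hence is uniformly integrable. Thus $K_kf(x)\to Kf(x)$ along that subsequence.

Fatou's lemma, applied to $K_k^{(2)}f(x)$, now gives $e(x)\le\liminf e_k(x)$ for almost every $x$. Applying it again in $x$ gives $U_n(K,f_i)\le2D_n$.

Every $f\in\mathcal F$ is a limit of some of the $f_i$, both in $L_1$ and almost everywhere. The bias is continuous in $f$, and Fatou's lemma applies to the variance term. So $U_n(K,f)\le2D_n$ throughout $\mathcal F$.

It remains to restore the missing mass. The kernel
$$\tilde K(x,t)=K(x,t)+f_1(x)\Big\{1-\int K(y,t)\,dy\Big\}$$
is proper, and for $f\in\mathcal F$,
$$R_n(\tilde K,f)\le R_n(K,f)+\int(f-Kf)\le4D_n.$$
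This is the stated bound.

*(ii)* Let $\rho=\sup_{\mathcal F}R_n(K,f)$, and let $h=g/\int g$ with $g$ as in (2). Lemma 2.4 and (10) give $\|Kh-h\|\le4\rho$.

Since $h\le2f_\pi$, the density $f_\pi\in\mathcal F$ is the equal mixture of the densities $h$ and $2f_\pi-h$. By Lemma 2.5 and (10),
$$V_n(h)\le2V_n(f_\pi)+2n^{-1/2}\le4\rho+2n^{-1/2}.$$
Adding the two bounds proves (ii). ∎

**Proof of Corollary 2.1.** Given a sample from $g/\int g$, replace each observation, independently and with probability $1-\theta$, by a draw from $f_0$. By (3), the new sample has a density in $\mathcal F$. Apply any estimator $\hat f$ to it and return $\{\hat f-(1-\theta)f_0\}/\theta$. This shows that
$$M_n(\mathcal F^\vee)\le M_n(\mathcal F)/\theta, \tag{11}$$
and Theorem 2.1(i) applies. ∎

We shall also use the bound of Yatracos (1985). If $N$ balls of $L_1$ radius $\varepsilon$ cover a class $\mathcal G$ of densities, then, for a universal constant $C$,
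$$M_n(\mathcal G)\le C\big(\varepsilon+\sqrt{\log(2N)/n}\big). \tag{12}$$

**Remark 2** There is no universal bound $\Lambda_n(\mathcal F)\le C\{M_n(\mathcal F^\vee)+n^{-1/2}\}$. To see this, give $S=\{-1,1\}^n$ its uniform probability measure. Let $\mathcal F$ be the convex hull of $f_0=1$ and $f_i=1+x_i$, $1\le i\le n$.

Suppose that $K$ has risk at most $\rho$ on $\mathcal F$. Then
$$\iint x_it_iK(x,t)\,dx\,dt=\int x_i(Kf_i-Kf_0)\ge1-2\rho.$$
Averaging over $i$ shows that $K$ has mass at least $1-4\rho$ on $\{\langle x,t\rangle\ge n/2\}$. Under $f_0$, the estimator therefore puts expected mass at least $1-4\rho$ on $\bigcup_j\{x:\langle x,X_j\rangle\ge n/2\}$. This set has measure at most $ne^{-n/8}$ by Hoeffding's inequality. Hence $\Lambda_n(\mathcal F)\ge1/5-o(1)$.

On the other hand, every envelope of $\mathcal F$ can be written as in (2) with $f_0,\dots,f_n$. Flipping $x_i$ changes it by at most $4\pi_i$. Keep the $m$ coordinates with the largest $\pi_i$. By the Efron–Stein inequality, the normalized envelope is within $2/\sqrt m$ of a density depending only on those coordinates.

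Densities depending on $m$ coordinates have an $m^{-1/2}$-net whose logarithmic size is at most $m\log n+2^m\log(3\sqrt m)$. With $m=\lfloor\frac12\log_2n\rfloor$, (12) gives $M_n(\mathcal F^\vee)=O((\log n)^{-1/2})$.

## 3 A Kernel Free of Boundary Bias on Every Support

This section gives an explicit kernel for densities of the form $f=w\cdot(g\circ T)$. Here $w$ is a known density, $T$ is a known measurable map from $S$ to $Q=[0,1]^d$, and $g$ is unknown. In the main case, $S=Q$ and $T(x)=x$. The weight $w$ then describes the support and any known poles, zeros or jumps. We assume no regularity of $w$.

Let $\mu$ be the law of $T$ under $w$, and let $b>0$. There are smooth functions $\varphi,\psi$ for which
$$p(y,z)=\exp\big[\{\langle y,z\rangle-\varphi(y)-\psi(z)\}/b\big]$$
satisfies
$$\int_Qp(y,z)\,dz=1,\qquad\int_Qp(y,z)\,\mu(dy)=1 \tag{13}$$
for all $y\in Q$ and all $z\in Q$, respectively. This is the Schrödinger system for a positive continuous function on a compact product space, which is solvable by Beurling (1960). The two equations define $\varphi$ and $\psi$ at every point and make them smooth.

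We compose $p$ with its transpose:
$$k_b(y,y')=\int_Qp(y,z)p(y',z)\,dz,\qquad K_b(x,t)=w(x)\,k_b(T(x),T(t)).$$
By (13), $K_b$ is proper.

**Theorem 3.1** *(A bound independent of the support and weight). Let $f=w\cdot(g\circ T)$ be a density. Suppose that $g=g_1-g_2$, where $g_j$ is convex on $Q$ and $\lambda_j$-Lipschitz for the $\ell_1$ norm. Then*
$$R_n(K_b,f)\le4d(\lambda_1+\lambda_2)\,b+\big(e\lceil b^{-1/2}\rceil\big)^{d/2}n^{-1/2}.$$
*For $b=n^{-2/(d+4)}$, this is at most $\{4d(\lambda_1+\lambda_2)+(2e)^{d/2}\}\,n^{-2/(d+4)}$.*

Every $g\in C^2(Q)$ qualifies, since $g+c|y|^2$ is convex for large $c$. In particular, let $\Omega\subset Q$ be any measurable set of positive measure, and let $w$ be uniform on it. The rate $n^{-2/(d+4)}$ then holds for every density $1_\Omega\tilde f$ with $\tilde f\in C^2(Q)$. The constant depends only on $d$ and the $C^2$ norm of $\tilde f$.

**Remark 3** Markov chains built from entropic couplings are studied, for regular marginals, by Deb, Kim, Pal and Schiebinger (2023). Fathi (2019) uses integration by parts along a transport map to construct Stein kernels. The covering argument below is Minty's device, used for entropic transport by Carlier, Pegon and Tamanini (2023). Because the second marginal in (13) is uniform, we need no regularity of $\mu$.

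The next lemma plays the part of inequality (5) of Bouezmarni and Rolin (2001).

**Lemma 3.1** *The function $p^*(y)=\max_{z\in Q}p(y,z)$ satisfies $\int p^*\,d\mu\le(e\lceil b^{-1/2}\rceil)^d$.*

**Proof.** For each $y$ choose a maximizer $z(y)$. Divide $[0,2]^d$ into $\lceil b^{-1/2}\rceil^d$ cubes of side at most $2\sqrt b$. Write $z=z(y)$ and $z'=z(y')$. If $y+z$ and $y'+z'$ lie in the same cube, then
$$\log\frac{p(y,z)}{p(y,z')}+\log\frac{p(y',z')}{p(y',z)}=\frac{\langle y-y',z-z'\rangle}b\le\frac{|y+z-y'-z'|^2}{4b}\le d.$$
Both logarithms are nonnegative, so $p^*(y)\le e^dp(y,z')$.

Choose one representative $y_j$ for each cube that is met. Then $p^*(y)\le e^d\sum_jp(y,z(y_j))$ for all $y$. Integrate and use (13). ∎

**Proof of Theorem 3.1.** Since $k_b(y,y')\le p^*(y)$, we have $K_b^{(2)}f\le w\,(p^*\circ T)\,K_bf$. The Cauchy–Schwarz inequality gives $V_n(f)\le(\int p^*d\mu/n)^{1/2}$. Lemma 3.1 then yields the second term of the bound.

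For the bias, differentiate the second identity in (13) to obtain $\nabla\psi(z)=\int y\,p(y,z)\,\mu(dy)$. The mean displacement is therefore
$$m(y):=\int(y'-y)k_b(y,y')\,\mu(dy')=\int_Q\{\nabla\psi(z)-y\}p(y,z)\,dz=-b\int_Q\nabla_zp(y,z)\,dz.$$
Its $j$th coordinate is $b$ times the difference of the integrals of $p(y,\cdot)$ over two opposite faces of $Q$. By (13), $\int|m_j|\,d\mu\le2b$.

Write $k_bg(y)=\int k_b(y,y')g(y')\,\mu(dy')$. At every point of $Q$, the function $g_1$ has a subgradient whose coordinates are bounded by $\lambda_1$. Hence
$$g_1-k_bg_1\le\lambda_1\sum_j|m_j|.$$
Since $\int(g_1-k_bg_1)\,d\mu=0$, it follows that $\int|g_1-k_bg_1|\,d\mu\le4d\lambda_1b$. The same argument applies to $g_2$. Finally, $\|K_bf-f\|=\int|k_bg-g|\,d\mu$. ∎

## 4 Kernel Estimators for Finitely Many Densities

A general kernel can have zero risk at a single density, since we may take $K(x,t)=f(x)$. We now show that two densities are usually enough to restore the Devroye–Penrod barrier.

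Let $f_0,\dots,f_d$ be densities on $S$, with $d\ge1$, and let $w$ be their average. Put
$$T=\frac{(f_1,\dots,f_d)}{(d+1)w},$$
with $T=0$ where $w=0$. Let $\mu$ be the law of $T$ under $w$. It is carried by the simplex $\Sigma$ with vertices $e_0=0,e_1,\dots,e_d$.

**Theorem 4.1** *(The rate for $d+1$ densities).*

*(i) With $b=n^{-2/(d+4)}$, the kernel $K_b$ has risk at most $\{4d(d+1)+(2e)^{d/2}\}\,n^{-2/(d+4)}$ at every mixture of $f_0,\dots,f_d$.*

*(ii) If $\mu$ is not singular with respect to Lebesgue measure, there is $c>0$ such that, for all large $n$,*
$$M_n(\{f_0,\dots,f_d\}^\vee)\ge c\,n^{-2/(d+4)},\qquad\inf_K\max_{0\le i\le d}R_n(K,f_i)\ge c\,n^{-2/(d+4)}.$$

**Proof.** Every affine function $\ell$ satisfies
$$w\cdot(\ell\circ T)=\frac1{d+1}\sum_{i=0}^d\ell(e_i)f_i. \tag{14}$$
For a mixture, $0\le\ell(e_i)\le d+1$. Part (i) follows from Theorem 3.1.

For (ii), choose a nonzero smooth function $\eta$, compactly supported in $(0,1)^d$, with $0\le\eta\le1$. Scale it so that its gradient and Hessian have norms at most one. Divide $Q$ into cubes of side $h=1/J$, with lower corners $y_a$, and put $\eta_a(y)=\eta((y-y_a)/h)$. For $\omega_a\in\{0,1\}$, the function
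$$G_\omega(y)=\frac32+\frac1{10}\Big\{\frac{|y|^2}2+h^2\sum_a\omega_a\eta_a(y)\Big\}$$
is convex.

On $\Sigma$, the expression in braces is bounded by $3/2$ and its gradient by 2. Since $\Sigma$ has diameter at most $\sqrt2$, the tangent planes of $G_\omega$ at points of $\Sigma$ take values in $[1,2]$ on $\Sigma$. By (14), $w\cdot(G_\omega\circ T)$ is an increasing limit of envelopes. Its normalization therefore belongs to $\{f_0,\dots,f_d\}^\vee$.

As $\mu$ is not singular, it dominates $\kappa$ times Lebesgue measure on some set $E$, with $\kappa>0$ and $|E|>0$. By periodicity, as $J\to\infty$,
$$\sum_a\int_E\eta_a\,dy\longrightarrow|E|\int\eta=:3c_0.$$
Discard the open cubes with $\mu$-measure greater than $h^d/c_0$, setting $\omega_a=0$ for them. Their total volume is at most $c_0$. For large $J$, the remaining cubes satisfy $\sum_a\int\eta_a\,d\mu\ge\kappa c_0$.

Take $J=\lceil(n/c_0)^{1/(d+4)}\rceil$ and $\beta_a=h^2(\eta_a\circ T)/10$. For the remaining cubes,
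$$\int\beta_a^2w\le\frac{h^{d+4}}{100c_0}\le\frac1{36n}.$$
Since $n^{-1/2}=o(h^2)$, Lemma 2.1 proves the first lower bound.

Finally, let $\rho=\max_iR_n(K,f_i)$. By (10) and Lemma 2.5, the risk of $K$ at any mixture is at most $(2d+3)\rho+\sqrt{d/n}$. Theorem 2.1(ii), applied to the convex hull, proves the second lower bound. ∎

**Corollary 4.1** *For any sequence of kernels $K_n$ on $(0,1)$, at most one real-analytic density satisfies $R_n(K_n,f)=o(n^{-2/5})$.*

**Proof.** For two distinct analytic densities, $T=f_1/(f_0+f_1)$ has a nonzero derivative on some interval where $w>0$. So $\mu$ is not singular, and Theorem 4.1 applies with $d=1$. ∎

**Remark 4** The mass condition (1) is needed here and in Theorem 2.1(ii). Let $K(x,\cdot)$ be the uniform density on the largest subinterval of $[0,1]$ centred at $x$. This nonnegative function violates (1). Its estimator is unbiased for every linear density and has risk $O(n^{-1/2})$ there, by (9).

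## 5 Kernel Estimators for Unbounded Densities

We first describe a general source of lattice classes. Let $\mathcal C$ be a cone of nonnegative functions that is stable under sums and pairwise maxima. For example, $\mathcal C$ may consist of:

- all nonnegative measurable functions;
- those that are monotone for a given partial order;
- those that are convex on a given convex set;
- those that are subharmonic on a given open set.

Let $\mathcal N$ be a maximum of finitely many functionals of the following types, with the value $\infty$ allowed.

(a) A monotone norm, such as $\|f\|_r/A$, an Orlicz norm, or $\sup|f|/w$ for a positive function $w$.

(b) A weighted Hölder seminorm $\sup_{x\ne y}|f(x)/w(x)-f(y)/w(y)|/\delta(x,y)$, for arbitrary positive $w$ and $\delta$.

(c) A modulus $\sup_s\|H_sf-f\|/\varepsilon_s$, where $\varepsilon_s>0$ and the $H_s$ are positive contractions of $L_1$. The choice $H_sf=\{f(\cdot+s)+f(\cdot-s)\}/2$ gives $L_1$ smoothness conditions of any order up to two.

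**Theorem 5.1** *Let $\mathcal F$ be the set of densities $f\in\mathcal C$ with $\mathcal N(f)\le1$. If some $f_0\in\mathcal F$ has $\mathcal N(f_0)<1$, then $\mathcal F$ is a lattice class. Proper kernel estimators therefore attain every regular rate that is attainable on $\mathcal F$.*

**Proof.** The class is convex, and every envelope $g$ belongs to $\mathcal C$. Each functional composing $\mathcal N$ is at most 4 at $g$. For (a), use $g\le2f_\pi$. For (b), use $|\max_as_a-\max_at_a|\le\max_a|s_a-t_a|$. For (c), use Lemma 2.4.

Since $\int g\ge1$, condition (3) holds with $\theta=\{1-\mathcal N(f_0)\}/\{4-\mathcal N(f_0)\}$. ∎

We apply this to poles of unknown shape. Let $\Omega\subset\mathbb R^d$ be the interior of a convex polytope of volume one. For $1<r<\infty$ and $A>1$, let $\mathcal F_{r,A}$ be the class of convex densities on $\Omega$ with $\|f\|_r\le A$.

The two test densities of Bouezmarni and Rolin (2001) are, up to reflection, proportional to $x^{-0.7}(1-x)^2$ and $x^{-0.7}e^{-2x}$. Both belong to this class on $(0,1)$ when $r<10/7$ and $A$ is large.

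**Theorem 5.2** *(Convex densities with poles).*

*(i) The minimax risk on $\mathcal F_{r,A}$ is of order $n^{-2/(d+4)}$, and proper kernel estimators attain this order.*

*(ii) On $\Omega=(0,1)$, the Beta kernel estimator $f_b$ satisfies*
$$\inf_{b>0}\ \sup_{f\in\mathcal F_{r,A}}\mathbb E\|f_b-f\|\ge c\,n^{-2(r-1)/(5r-4)}$$
*for some $c>0$. The exponent $2(r-1)/(5r-4)$ is smaller than $2/5$.*

**Proof.** *(i)* Gao and Wellner (2017) show that, on a polytope and for $r>1$, the convex functions with bounded $L_r$ norm have $L_1$ metric entropy $O(\varepsilon^{-d/2})$. By (12), $M_n(\mathcal F_{r,A})=O(n^{-2/(d+4)})$. Theorem 5.1, with $f_0=1$, transfers this rate to proper kernels.

The class contains $d+1$ linearly independent positive affine densities. For them, the map $T$ of Section 4 is a nondegenerate projective map, so $\mu$ is absolutely continuous. Theorem 4.1(ii) and (11) give the matching lower bound.

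*(ii)* Let $\kappa_b(x,\cdot)$ be the beta density with parameters $x/b+1$ and $(1-x)/b+1$. For $0<x<1$, it vanishes at zero, and its derivative is $1+1/b$ times a difference of two densities. Hence $\kappa_b\le1+1/b$.

Put $\delta=\min(b,1)/4$ and $q(x)=2(\delta-x)_+/\delta^2$. For a small $c_1>0$ depending only on $A$, set $\varepsilon=c_1\delta^{1-1/r}$. Then $1-\varepsilon+\varepsilon q$ belongs to $\mathcal F_{r,A}$. The Beta kernel reproduces constants, and
$$\int_0^\delta\kappa_bq\le\delta(1+1/b)\le\tfrac12.$$
The bias at this density, and hence the risk, is therefore at least $\varepsilon/2$. This settles bandwidths that are bounded away from zero.

For small $b$, also consider the uniform density, at which $f_b$ is unbiased. By Stirling's formula, uniformly for $x\in[1/4,3/4]$, the variance $\sigma^2$ of $f_b(x)$ is of order $n^{-1}b^{-1/2}$, and $\kappa_b(x,\cdot)\le Cb^{-1/2}$. The fourth central moment is thus at most $3\sigma^4+C'\sigma^6$. Hölder's inequality gives
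$$\mathbb E|f_b(x)-1|\ge\frac{\sigma^3}{(3\sigma^4+C'\sigma^6)^{1/2}}\ge c_2\min(\sigma,1).$$

The maximal risk is therefore at least a constant times
$$\max\big\{b^{1-1/r},\ \min(1,n^{-1/2}b^{-1/4})\big\}.$$
Minimizing over $b$ proves (ii). ∎

Thus the advantage of the Beta kernel in the simulations of Bouezmarni and Rolin does not reflect any loss of rate caused by integrating to one. On a class containing both test densities, a proper kernel attains the minimax rate, while the Beta kernel misses it for every deterministic bandwidth.

## References

1. Assouad, P. (1983). *Deux remarques sur l'estimation.* C. R. Acad. Sci. Paris Sér. I **296**: 1021–1024.
2. Berens, H. and Lorentz, G. G. (1974). *Sequences of contractions of $L^1$-spaces.* J. Funct. Anal. **15**: 155–165.
3. Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). *Minimax properties of Dirichlet kernel density estimators.* J. Multivariate Anal. **195**: 105158.
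4. Bertin, K. and Klutchnikoff, N. (2011). *Minimax properties of beta kernel estimators.* J. Statist. Plann. Inference **141**: 2287–2297.
5. Bertin, K., Klutchnikoff, N. and Ouimet, F. (2023). *A new adaptive local polynomial density estimation procedure on complicated domains.* arXiv:2308.01156.
6. Beurling, A. (1960). *An automorphism of product measures.* Ann. of Math. **72**: 189–200.
7. Biau, G. and Devroye, L. (2003). *On the risk of estimates for block decreasing densities.* J. Multivariate Anal. **86**: 143–165.
8. Birgé, L. (1987). *On the risk of histograms for estimating decreasing densities.* Ann. Statist. **15**: 1013–1022.
9. Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). *Kernel density estimation via diffusion.* Ann. Statist. **38**: 2916–2957.
10. Bouezmarni, T. and Rolin, J.-M. (2001). *Consistency of Beta kernel density function estimator.* Discussion Paper 0108, Institut de Statistique, Université catholique de Louvain.
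11. Carlier, G., Pegon, P. and Tamanini, L. (2023). *Convergence rate of general entropic optimal transport costs.* Calc. Var. Partial Differential Equations **62**: 116.
12. Chen, S. X. (1999). *Beta kernel estimators for density functions.* Comput. Statist. Data Anal. **31**: 131–145.
13. Deb, N., Kim, Y.-H., Pal, S. and Schiebinger, G. (2023). *Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm.* arXiv:2307.16421.
14. Delbaen, F. and Schachermayer, W. (1994). *A general version of the fundamental theorem of asset pricing.* Math. Ann. **300**: 463–520.
15. Devroye, L. and Penrod, C. S. (1984). *Distribution-free lower bounds in density estimation.* Ann. Statist. **12**: 1250–1262.
16. Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). *Minimax risk over hyperrectangles, and implications.* Ann. Statist. **18**: 1416–1437.
17. Fan, K. (1953). *Minimax theorems.* Proc. Nat. Acad. Sci. USA **39**: 42–47.
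18. Fathi, M. (2019). *Stein kernels and moment maps.* Ann. Probab. **47**: 2172–2185.
19. Gao, F. and Wellner, J. A. (2017). *Entropy of convex functions on $\mathbb R^d$.* Constr. Approx. **46**: 565–592.
20. Hara, K. and Hino, M. (2010). *Fractional order Taylor's series and the neo-classical inequality.* Bull. London Math. Soc. **42**: 467–477.
21. Juditsky, A. and Nemirovski, A. (2018). *Near-optimality of linear recovery from indirect observations.* Math. Stat. Learn. **1**: 171–225.
22. Le Cam, L. (1964). *Sufficiency and approximate sufficiency.* Ann. Math. Statist. **35**: 1419–1455.
23. Ouimet, F. (2026). *Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target.* arXiv:2602.10103.
24. Yatracos, Y. G. (1985). *Rates of convergence of minimum distance estimators and Kolmogorov's entropy.* Ann. Statist. **13**: 768–774.
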